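# Differentially Private Binary Regression with an Unknown Link and Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time $(\epsilon,\delta)$-differentially private algorithm for the model $\Pr[y=1\mid X]=f(\beta^TX)$, where the non-decreasing link $f$ is unknown and the distribution of $X\in\mathbb R^d$ is arbitrary. From $\widetilde O(d/\epsilon)\cdot\mathrm{poly}(1/\alpha)$ samples, it returns a coefficient vector and a monotone link with mean absolute error $\alpha$. The size of the covariates and the steepness of the link enter only through logarithms, and the dependence on $d$ and $\epsilon$ is optimal up to logarithmic factors. The main tool is a randomized outlier-removal procedure for least squares, whose privacy cost telescopes over the removals.

## 1 Introduction

Differentially private (DP) regression usually begins by bounding the covariates and then pays polynomially for the bound. Milionis, Kalavasis, Fotakis and Ioannidis (2022) asked whether this can be avoided, and showed that it can for Gaussian covariates. Their result on Binary Regression has a further attraction: the analyst need not know the link. One estimator serves logistic regression, linear separators and other monotone models alike.

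That result uses Gaussianity twice. Stein's lemma makes the least squares estimate point along $\beta$, and a private Gaussian covariance estimator, costing about $d^{3/2}$ samples, supplies the geometry. A single indicator variable or squared feature is enough to invalidate the argument. For general covariates, least squares can point in the wrong direction, and with an unknown link there is no convex likelihood to fall back on. The standard distribution-free method, Isotron, brings the bounds back: its cost is polynomial in the norm of the covariates and the Lipschitz constant of the link.

### 1.1 Contributions

**Question 1.** *Is efficient private regression with an unknown link possible for every distribution of covariates?*

We show that it is, with a sample size nearly linear in the dimension. Below, $R$ is any number such that most covariates have norm at most $R$, and moving the index $\beta^TX$ by $1/R$ changes $f$ little on average. If $f$ is continuous, every distribution has a finite $R$.

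**Informal Theorem 1.** *An efficient $(\epsilon,\delta)$-DP algorithm finds a vector $\hat\beta$ and a non-decreasing $\hat f$ with $\mathbb E|\hat f(\hat\beta^TX)-f(\beta^TX)|\le\alpha$, from $\widetilde O(d\log^3R/\epsilon)\cdot\mathrm{poly}(1/\alpha)$ samples.*

No moment, conditioning or margin assumption is made. Any private algorithm needs $\Omega(d/\epsilon)$ samples when $\delta\le\epsilon$, and some dependence on $R$ is unavoidable even for $d=2$. The proof reduces the problem to repeated least squares fits, each made private by our second result.

**Informal Theorem 2.** *On any dataset with bounded labels and $\widetilde\Omega(d)$ records, one can rescale a small fraction of the records and drop those with large fitted values, until the least squares fit is stable. The resulting fit, together with everything that happened to the other records, reveals little about any one record.*

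## 2 Related Work

**Regression with an Unknown Link.** Kalai (2004), Kalai and Sastry (2009) and Kakade et al. (2011) learn monotone single-index models without privacy, at a cost polynomial in a Lipschitz parameter. Hu, Tian and Yang (2024) give agnostic guarantees under similar bounds. Wang et al. (2025) allow general monotone links under Gaussian covariates. The closest private result is that of Milionis et al. (2022). We know of no published efficient private algorithm that handles an unknown link under arbitrary covariates with polylogarithmic dependence on $R$.

**Private Least Squares.** Brown et al. (2024) obtain nearly linear sample complexity by filtering on leverages and residuals, then adding Gaussian noise shaped by the design. We borrow that outline. Their accuracy guarantee is for data free of outliers, whereas our reweighted datasets may force most records to be dropped. Anderson et al. (2025) obtain optimal rates for Gaussian linear regression.

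**Private Halfspaces.** A noiseless threshold link turns our problem into linear programming. Kaplan et al. (2024) gave the first efficient private solver. For margin $1/R$, the solver of Ene et al. (2026) violates $\widetilde O(d^{3/2}\sqrt{\log R}/\epsilon)$ constraints, a bound they also attribute to independent work of Chu and Zhang. At fixed accuracy our sample bound is smaller when $\log R\ll d^{1/5}$. Their dependence on the accuracy is much better.

**Techniques We Build On.** Outlier removal for noisy halfspaces goes back to Blum et al. (1998). Diakonikolas, Gouleakis and Tzamos (2019) repeatedly set aside confidently classified points, and Cohen et al. (2015) reweight rows to reduce leverage. Gupta et al. (2010) showed that many uses of the exponential mechanism (McSherry and Talwar, 2007) can cost little more than one. Our per-record outputs follow joint differential privacy (Kearns et al., 2014), and we reuse labels by the posterior argument of Jung et al. (2020). Auditing the level sets of a predictor appears in Kalai (2004) and in multicalibration (Hébert-Johnson et al., 2018). Our fitting stage is a rescaling method in the tradition of Karmarkar (1984) and Chubanov (2015). Claim 7 adapts the classical analysis of the greedy cup game (see Adler et al., 2003).

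## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_\ell$ for standard basis vectors, $x_\pm=\max(\pm x,0)$, and $[x]$ for the projection of $x\in\mathbb R$ onto $[-1,1]$. Running times count real arithmetic operations and random draws.

**Differential Privacy.** Two laws $\mathcal P,\mathcal Q$ are *$(\epsilon,\delta)$-close* if $\mathcal P(E)\le e^\epsilon\mathcal Q(E)+\delta$ and $\mathcal Q(E)\le e^\epsilon\mathcal P(E)+\delta$ for all events $E$.

**Definition 1** (Dwork et al., 2006). An algorithm is $(\epsilon,\delta)$-DP if its output laws on any two datasets that differ in one record are $(\epsilon,\delta)$-close.

**Fact 1** (Composition; Dwork, Rothblum and Vadhan, 2010). *Let $\epsilon_0\le1$. Suppose that at each of $H$ steps, given any common history, the next outputs of two processes are $(\epsilon_0,\delta_0)$-close. Then for every $\delta'>0$ their full histories are $(\epsilon_0\sqrt{2H\ln(1/\delta')}+2H\epsilon_0^2,\ H\delta_0+\delta')$-close.*

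**Fact 2** (Subsampling; Balle, Barthe and Gaboardi, 2018). *Running a $(1,\delta)$-DP algorithm on a uniformly random $\zeta$-fraction of the records is $(\ln(1+\zeta(e-1)),\zeta\delta)$-DP.*

## 4 Problem Formulation

**Binary Regression.** We observe i.i.d. records $(X_j,y_j)\in\mathbb R^d\times\{0,1\}$.

**Assumption 1.** *There are a unit vector $\beta$ and a non-decreasing $f:\mathbb R\to[0,1]$ such that $\Pr[y=1\mid X]=p(X):=f(\beta^TX)$.*

Since $f$ absorbs the scale, taking $\|\beta\|=1$ loses nothing. Labels in $[0,1]$ with conditional mean $p(X)$ are covered by randomized rounding. Under arbitrary covariates $\beta$ need not be identifiable, so we measure the error in $p$. The output must still be a model of the same form.

**Range.** The second assumption defines the parameter $R$.

**Assumption 2** (with parameters $R\ge3$ and $\xi\ge0$). *With $\omega(x)=f(\beta^Tx+1/R)-f(\beta^Tx-1/R)$,*
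$$\Pr[\|X\|>R]\le\xi\qquad\text{and}\qquad\mathbb E\,\omega(X)\le\xi .$$

For continuous $f$, any distribution and any $\xi>0$, this holds for all large $R$ by dominated convergence. Appendix B gives explicit values, including for discontinuous links. Both assumptions are used only for accuracy. Privacy holds on all datasets.

## 5 Main Results

### 5.1 Trimmed Least Squares Fitting

The input consists of $n$ pairs $(u_j,v_j)\in\mathbb R^D\times[-1,1]$ with $\|u_j\|\le e^L$. The state consists of a ridge parameter $\lambda$ and scales $\phi_j\in[0,1]$. It determines
$$a_j=\phi_ju_j,\quad M=\lambda I+\sum_ja_ja_j^T,\quad \theta=M^{-1}\sum_jv_ja_j,\quad z_j=a_j^T\theta,\quad P_{ij}=a_i^TM^{-1}a_j .$$
We call $z_j$ the *fitted value* of record $j$ and $\sigma_j=P_{jj}$ its *leverage*. For a large absolute constant $C_0$, set
$$\kappa=\lceil C_0\ln(n/\delta_0)\rceil,\qquad \tau=\frac{\epsilon_0^2}{C_0\kappa^7L\,(B+1/B)^2}.\tag{1}$$

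**Algorithm 1: PrivTrimLSE.**

*Parameters:* threshold $B>0$, range $L$, privacy $\epsilon_0,\delta_0$.

1. Start with $\lambda=e^{3L}$ and all $\phi_j=1$.
2. Call a move from the list below *admissible* if its rate is at least $2^{-\kappa}$ times the largest rate. Repeatedly perform an admissible move, drawn with probability proportional to its rate.
   - **Tick**, with rate $1$: if $\lambda\le e^{-3L}$, go to Step 3. Otherwise halve $\lambda$.
   - **Shrink $j$**, with rate $(\sigma_j/\tau)^{\kappa^2}$: multiply $\phi_j$ by $\sqrt{1-1/\kappa}$.
   - **Drop $j$**, with rate $(|z_j|/B)^\kappa$: draw $s_j\in\{\pm1\}$ with mean $[z_j]/2$, then set $\phi_j=0$.
3. Draw $\hat\theta\sim\mathcal N(\theta,M^{-1})$. For each $j$ not dropped, draw $s_j\in\{\pm1\}$ with mean $[a_j^T\hat\theta]/2$.

*Output:* a public vector $\hat\theta$, and for each record a pair $(\phi_j,s_j)$ that is never published.

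**Theorem 1** (Privacy and Accuracy of Trimmed Least Squares Fitting). *Let $0<\epsilon_0\le\rho\le1/2$, $\delta_0\in(0,1/2)$, $L\ge\max(1,\ln n)$ and*
$$n\ge16\kappa DL/(\rho\tau).\tag{2}$$
*On every input, Algorithm 1 makes $O(n)$ moves, and for each $i$:*

- **(P1)** *If $v_i$ alone is changed, the two laws of the entire output $(\hat\theta,\phi,s)$ are $(\epsilon_0,\delta_0)$-close.*
- **(P2)** *The law of the entire output is $(\epsilon_0,\delta_0)$-close to that of a "ghost" process, in which the law of $(\hat\theta,(\phi_j,s_j)_{j\ne i})$ does not depend on $(u_i,v_i)$.*

*Moreover, the final state and the number $N$ of dropped records satisfy:*

- **(A1)** *All $|z_j|\le2B$, $\ \|\sum_j\phi_j(v_j-z_j)u_j\|\le e^{-L}$, and $\sum_j(v_j-z_j)z_j\ge0$.*
- **(A2)** *At most $\rho n$ records have $0<\phi_j<1$, and $N\le24n/B^2$.*
- **(A3)** *With probability at least $1-\delta_0$, all $|a_j^T\hat\theta-z_j|\le\rho$.*
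- **(A4)** *If $B\le2$, then $\mathbb E\sum_js_jv_j\ge\frac{B^2}{16}\mathbb EN-\rho n$.*

### 5.2 Binary Regression

For a large absolute constant $C_1$, put
$$k=\lceil C_1/\alpha\rceil,\quad \gamma=k^{-14},\quad m=8\gamma^{-3},\quad \rho=\gamma^3/48,\quad T=\lceil k^2\ln(Rn)\rceil,\quad L=2T .$$
Algorithm 2 calls Algorithm 1 a total of $H=m^2+2T$ times, each time with
$$\epsilon_0=\frac{\rho}{4\sqrt{H\ln(2/\delta_1)}},\qquad \delta_0=\frac{\delta_1}{2H},\qquad\text{where }\ \delta_1=\frac{\delta\rho^2}{8n}.$$
Here $n$ is the least integer satisfying (2) for $D=(m+1)k(d+1)$ and $B=\gamma$. Then (2) holds in every call.

Each record carries an unpublished prediction $q_j\in\{0,1/m,\dots,1\}$, an unpublished weight $w_j$, and an index $\ell_j\in\{1,\dots,k\}$. Records with the same pair $(q_j,\ell_j)$ form a *cell*. We write Audit$(B)$ for Algorithm 1 with threshold $B$, run on
$$u_j=w_j\,\mathbf e_{(q_j,\ell_j)}\otimes(X_j,1),\qquad v_j=y_j-q_j .$$
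This fits a separate affine function to the residuals in each cell.

**Algorithm 2: PrivLearnIndex.**

*Input:* at least $4n/\epsilon$ records. *Parameters:* $\alpha,\epsilon,\delta,R$.

1. Choose $2n$ records at random. Keep the first $n$ of them with $\|X_j\|\le R$, padding with $(0,0)$ if there are too few.
2. Draw the $\ell_j$ independently and uniformly. Set $t_j=\ell_j/k$, $q_j=0$ and $w_j=1$.
3. **Denoising.** Repeat $m^2$ times: run Audit$(\gamma)$, and replace each $q_j$ by the projection of $q_j+s_j/m$ onto $[0,1]$.
4. Let $S=\{j:|q_j-t_j|\ge1/k\}$. Set $g_j=\mathrm{sgn}(q_j-t_j)\,(X_j,-\mathbf e_{\ell_j})\in\mathbb R^{d+k}$ for $j\in S$, and $g_j=0$ otherwise.
5. **Fitting.** Repeat $T$ times:
   - (a) Run Audit$(k^{-3})$, obtaining scales $\phi_j$.
   - (b) Run Algorithm 1 with threshold $k$ on the pairs $(w_j\phi_jg_j,\,1)$, obtaining $\hat\theta$ and scales $\phi_j'$.
   - (c) For $j\in S$, let $\psi_j=\phi_j\phi_j'$, and let $\hat z_j$ be the projection of $w_j\psi_jg_j^T\hat\theta$ onto $[-2k,2k]$. Multiply $w_j$ by $1+\psi_j(1-\hat z_j)/(6k)$.
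6. Take $\hat\theta=(\hat\beta,\hat b_1,\dots,\hat b_k)$ from Step 5(b) of a uniformly random round.

*Output:* $\hat\beta$ and the non-decreasing function $\hat f(z)=\frac1k\#\{\ell:z>\hat b_\ell\}$.

**Theorem 2** (Privacy and Accuracy of $(\hat\beta,\hat f)$ in Private Binary Regression). *There is an absolute constant $c>0$ such that the following holds for all $\alpha,\epsilon,\delta\in(0,1)$ and $R\ge3$. Algorithm 2 is $(\epsilon,\delta)$-DP, needs*
$$\frac{d\log^3R}{\epsilon}\cdot\mathrm{poly}\Big(\frac1\alpha,\ \log\frac{d\log R}{\delta}\Big)$$
*records, and runs in time polynomial in this number. Under Assumption 1, and Assumption 2 with parameters $(R,c\alpha^{14})$,*
$$\mathbb E\,\big|\hat f(\hat\beta^TX)-f(\beta^TX)\big|\le\alpha,$$
*where the expectation is over the sample, the algorithm and a fresh $X$.*

### 5.3 Consequences and Optimality

For Gaussian covariates, we recover estimation of $\beta$ up to scale.

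**Corollary 3.** *Let Assumption 1 hold with $X\sim\mathcal N(\mu,\Sigma)$, where $\|\mu\|\le K$ and $I\preceq\Sigma\preceq KI$. Then Theorem 2 applies with $\log R=O(\log(2dK/\alpha))$. There are a scalar $c_f\ge0$ and a scalar $\hat c\ge0$ depending on the output such that $\mathbb E\|\Sigma^{1/2}(\hat c\hat\beta-c_f\beta)\|^2\le\alpha$. If $f$ is continuously differentiable, $c_f=\mathbb Ef'(\beta^TX)$.*

A standard coupling argument shows that the factor $d/\epsilon$ is necessary.

**Proposition 4.** *Let $\epsilon\le1$. An $(\epsilon,\delta)$-DP algorithm with expected error at most $1/4$ on all instances with $R=3\sqrt d$ and $\xi=0$ needs at least $d/(4\epsilon+2\delta)$ records.*

Nor can $R$ be eliminated. Thresholds on $\{1,\dots,K\}$ are instances with $d=2$ and $R=O(K)$. Learning them from $n$ records with $\epsilon=0.1$ and $\delta=O(1/(n^2\log n))$ requires $n=\Omega(\log^*K)$ (Alon et al., 2019).

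## 6 Technical Overview

### 6.1 Theorem 1: Proof Sketch

Outlier removal is hard to make private because one record can start a cascade of removals. Algorithm 1 may make $\Omega(n)$ data-dependent choices, so composition is too expensive.

Instead we use the symmetry of the matrix $P$. Record $i$ changes the log-rate of a move on record $j$ by about $|P_{ij}|$, so that move costs $i$ about $P_{ij}^2$ in Rényi divergence. By the Sherman–Morrison formula, the same move raises the leverage of $i$ by about $P_{ij}^2$. The total cost to $i$ is therefore controlled by its own leverage, which the shrinks keep small. Fitted values may become very large during a cascade, but the power-law rates compare each of them only with the largest. The full proof is in Appendix C.

### 6.2 Theorem 2: Proof Sketch

After an audit, the surviving residuals are nearly orthogonal to every affine function, with an error *relative* to that function's weighted $\ell_1$ norm. This is why the scale of the index hardly matters. By (P1), the survivors were chosen almost without regard to any single label, so the same holds with $y_j$ replaced by $p(X_j)$.

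A monotone function that is nearly uncorrelated with its argument is nearly constant. Hence the survivors' predictions are accurate. If instead many records are dropped, (A4) shows that the signs $s_j$ improve the predictions. Step 3 thus ends with $q_j\approx p(X_j)$ for most $j$.

These predictions cannot be published, so Step 5 looks for a model that agrees with them, meaning $g_j^T\hat\theta>0$ for most $j\in S$. While many of these constraints fail, the geometric mean of the weights grows. On the other hand, the normal equations conserve $\sum_jw_jg_j^T\theta^\star$, where $\theta^\star$ describes the true model. If all terms of this sum were positive, growth would have to stop after about $\log R$ rounds. Wrong predictions create negative terms, and the audit in Step 5(a) makes their total negligible under the current weights. The full proof is in Appendix D.

## 7 Conclusion

Private regression with an unknown monotone link needs neither Gaussian covariates nor a private covariance estimate. It remains open to find the best dependence on $\alpha$ achievable in polynomial time, and to close the gap between $\log^3R$ and $\log^*R$.

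### 7.1 Limitations

The parameters were chosen to keep the proofs short. The polynomial in $1/\alpha$ has degree in the hundreds, so the algorithm is not practical as stated, and methods specific to Gaussian data are far better in this respect. The accuracy proof needs Assumption 1 to hold exactly. We do not treat finite-precision arithmetic.

## A Additional Preliminaries

**Lemma 5** (Covariance with a monotone function). *Let $r$ be a bounded random variable and $p=f(r)$, with $f:\mathbb R\to[0,1]$ non-decreasing.*

1. *$\mathrm{Cov}(p,r)\ge\frac12\mathrm{Var}(p)\,\mathbb E|r-\mathbb Er|$.*
2. *If $p\le t$ whenever $r<b$, then $\mathrm{Cov}(p,r)\ge\mathbb E(p-t)_+\cdot\mathbb E(b-r)_+$. If $p\ge t$ whenever $r>b$, then $\mathrm{Cov}(p,r)\ge\mathbb E(t-p)_+\cdot\mathbb E(r-b)_+$.*

*Proof.* Let $F$ be the distribution function of $r$, and let $(r',p')$ be an independent copy of $(r,p)$. Then
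$$\mathrm{Cov}(p,r)=\int\mathrm{Cov}(p,\mathbf 1_{r>x})\,dx=\int F(x)(1-F(x))\big(\mathbb E[p\mid r>x]-\mathbb E[p\mid r\le x]\big)\,dx .$$
By monotonicity, the last difference is the sum of the two conditional means of $|p-f(x)|$. It is therefore at least $\mathbb E|p-f(x)|\ge\mathbb E(p-f(x))^2\ge\mathrm{Var}(p)$. Also $\int F(1-F)=\frac12\mathbb E|r-r'|\ge\frac12\mathbb E|r-\mathbb Er|$. This proves part 1.

For part 2, write $\mathrm{Cov}(p,r)=\mathbb E[(p'-p)(r'-r)\mathbf 1_{r<r'}]$, where the integrand is non-negative. If $r<b$ and $p'>t$, then $p\le t$ and $r'\ge b$, so the integrand is at least $(p'-t)(b-r)$. The other case is symmetric. ∎

**Lemma 6** (Posterior of a private bit). *Let $y$ be a random bit and $\rho\le1$. If the laws of $\Pi$ given $y=0$ and given $y=1$ are $(\rho,\delta_1)$-close, then $|\mathbb E[y\mid\Pi]-\mathbb Ey|\le\rho$ with probability at least $1-4\delta_1/\rho$.*

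*Proof.* Call the laws $\mathcal P_0,\mathcal P_1$, and let $E=\{d\mathcal P_1>e^{2\rho}d\mathcal P_0\}$. Closeness gives $\mathcal P_1(E)\le e^{-\rho}\mathcal P_1(E)+\delta_1$, so $\mathcal P_0(E)\le\mathcal P_1(E)\le2\delta_1/\rho$. The same holds with the roles exchanged. Outside these two sets the log-odds of $y$ move by at most $2\rho$, and the logistic function is $\frac14$-Lipschitz. ∎

**Fact 3** (Vershynin, 2018, Section 8.3). *For a class of sets of VC dimension $V$ and $n$ i.i.d. points, the largest difference between empirical and true probabilities has expectation $O(\sqrt{V/n})$.*

## B Models Satisfying Assumption 2

**Lipschitz links.** If $f$ is $K$-Lipschitz and $\mathbb E\|X\|\le K$, with $K\ge1$, then $R=3K/\xi$ works by Markov's inequality.

**Separators with random label noise.** Suppose $f$ is constant on each side of $0$, and $\|X\|\le1$ and $|\beta^TX|\ge1/K$ almost surely. Then $R=3K$ works with $\xi=0$.

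**Integer covariates.** Let $X$ have integer entries of magnitude at most $2^b$, and let $f$ be any link. For grid points $x,x'$, require $\beta'^T(x-x')\ge1$ when $\beta^T(x-x')>0$, and $\beta'^T(x-x')=0$ when $\beta^T(x-x')=0$. This system is feasible, so by Cramer's rule it has a solution of norm $2^{O(d(b+\log d))}$. Normalize that solution, and use a step link with jumps midway between consecutive index values. This represents the same $p$, with $\log R=O(d(b+\log d))$ and $\xi=0$.

**Gaussian covariates: proof of Corollary 3.** The density of $\beta^TX$ is at most $1/2$, and $\int(f(z+1/R)-f(z-1/R))\,dz\le2/R$. Hence $\mathbb E\omega\le1/R$, and $R=3(K+\sqrt{dK})/\xi$ works.

Let $Z=\Sigma^{-1/2}(X-\mu)$. The part of $Z$ orthogonal to $\Sigma^{1/2}\beta$ is independent of $\beta^TX$. Thus $\mathbb E[Zf(\beta^TX)]=c_f\Sigma^{1/2}\beta$, with $c_f\ge0$ by monotonicity. For continuously differentiable $f$, integration by parts gives the stated value of $c_f$. In the same way, $\mathbb E_X[Z\hat f(\hat\beta^TX)]=\hat c\,\Sigma^{1/2}\hat\beta$. Bessel's inequality now gives
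$$\|\Sigma^{1/2}(\hat c\hat\beta-c_f\beta)\|^2\le\mathbb E_X\big(\hat f(\hat\beta^TX)-p(X)\big)^2\le\mathbb E_X\big|\hat f(\hat\beta^TX)-p(X)\big|.\qquad∎$$

## C Proof of Theorem 1

Write $\eta=1/\kappa$. The hypotheses imply $e^{-L}\le1/n\le\tau$, $L\le n$ and $1/B\le\sqrt n$. Since $0\preceq P\preceq I$ and $z=Pv$, we have $|z_j|\le\sqrt n$ and $P_{ij}^2\le\sigma_i\sigma_j$. No move increases $M$ in the semidefinite order.

The following claims hold deterministically along every sequence of admissible moves. They are proved in Appendices C.3–C.5.

**Claim 7.** *All leverages are at most $8\tau$ at all times.*

**Claim 8.** *There are at most $\rho n$ shrinks, at most $9\kappa L$ shrinks of any one record, and $O(n)$ moves in all.*

**Claim 9.** *Fix $i$. Charge each shrink or drop of a record $j$ the value of $P_{ij}^2$ just before that move. The total charge is $O(\kappa L\tau)$.*

### C.1 Proof of Privacy Guarantee

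Fix $i$. We compare Algorithm 1 with two auxiliary processes on the same states. Both draw from *all* moves in proportion to their rates, with no admissibility test.

- The *relabelled process* uses another label $v_i'$ in place of $v_i$.
- The *ghost process* computes the rates and drop signs of records $j\ne i$, and the law of $\hat\theta$, with $a_i$ replaced by $0$. It computes the rates and drop sign of record $i$ as Algorithm 1 does. The remaining signs are drawn from $\hat\theta$ as in Step 3.

In the ghost process, the rates of ticks and of moves on $j\ne i$ do not involve record $i$. All rates are bounded and ticks have rate $1$, so almost surely only finitely many moves on $i$ occur in a row. Deleting the moves on $i$ therefore leaves a Markov chain that does not depend on $(u_i,v_i)$. This is the independence required in (P2).

Below, "admissible" always refers to the rates of Algorithm 1 on the original input. Consider a state reached by admissible moves, and let $z_j',\sigma_j'$ be the values that an auxiliary process uses for record $j$. For the relabelled process, $z_j'=z_j+P_{ij}(v_i'-v_i)$ and $\sigma_j'=\sigma_j$. For the ghost process and $j\ne i$, the Sherman–Morrison formula gives
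$$z_j'=z_j-\frac{P_{ij}(v_i-z_i)}{1-\sigma_i},\qquad \sigma_j'=\sigma_j+\frac{P_{ij}^2}{1-\sigma_i}.$$
Write the largest original rate as $(Z/B)^\kappa$, so that $Z\ge\max(B,|z_i|)$. By Claim 7, in both processes and for every $j$,
$$|z_j'-z_j|\le\nu_jZ/2,\qquad 0\le\sigma_j'-\sigma_j\le2P_{ij}^2,\qquad\text{where }\ \nu_j=4(1+1/B)|P_{ij}|\le\frac1{2\kappa}.\tag{3}$$

**Admissible moves change little.** An admissible shrink has $\sigma_j\ge\tau/2$. Its log-rate therefore changes by at most $2\kappa^2P_{ij}^2/\sigma_j\le32\kappa^2|P_{ij}|$.

An admissible drop has $|z_j|\ge Z/2$, so $z_j'$ has the sign of $z_j$ and $|\ln(z_j'/z_j)|\le2\nu_j$. This also gives $|[z_j']-[z_j]|\le2\nu_j$. Regard the drop as two outcomes, one for each sign $s$, with rates $(|z_j|/B)^\kappa(2+s[z_j])/4$. Each log-rate changes by at most $2(\kappa+1)\nu_j$.

Thus the log-rate of every admissible outcome changes by some $\Delta$ with $|\Delta|\le\bar\Delta$. Here $\bar\Delta=0$ for a tick, and $\bar\Delta=32\kappa^2(1+1/B)|P_{ij}|$ for a move on $j$. Put $\chi=1+\kappa/\epsilon_0$. By Claim 9 and (1), for large $C_0$, every admissible sequence satisfies
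$$\chi^2\sum_{\text{moves}}\bar\Delta^2\le1/4.\tag{4}$$
In particular, $\chi\bar\Delta\le1/2$ for each admissible outcome.

**Inadmissible moves stay rare.** An inadmissible drop has $|z_j'|\le(1+\nu_j)Z/2$ by (3). The rate of any shrink grows by a factor of at most $(1+2\sigma_i)^{\kappa^2}\le2$. So each inadmissible move has auxiliary rate at most $2^{1-\kappa}(Z/B)^\kappa$, while the move with the largest original rate keeps at least half of that rate.

Let $\mathcal Q$ be the auxiliary process restricted, at each step, to admissible moves. By Claim 8 and a step-by-step coupling, $\mathcal Q$ is within total variation distance $O(n^22^{-\kappa})$ of the unrestricted auxiliary process. Likewise, the relabelled process is within $O(n^22^{-\kappa})$ of Algorithm 1 on the relabelled input, since each move excluded there has probability at most $2^{-\kappa}$. It remains to compare $\mathcal Q$ with the law $\mathcal P$ of Algorithm 1.

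**The likelihood ratio of the moves.** In one step, the log-likelihood ratio of $\mathcal Q$ to $\mathcal P$ is $\Lambda=\Delta-\ln\mathbb E_{\mathcal P}e^\Delta$. Using $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and Jensen's inequality,
$$\mathbb E_{\mathcal Q}\,e^{(\chi-1)\Lambda-\chi^2\bar\Delta^2}=\frac{\mathbb E_{\mathcal P}\,e^{\chi\Delta-\chi^2\bar\Delta^2}}{(\mathbb E_{\mathcal P}\,e^\Delta)^\chi}\le\frac{1+\chi\,\mathbb E_{\mathcal P}\Delta}{e^{\chi\,\mathbb E_{\mathcal P}\Delta}}\le1 .$$
So the running product of the factors $e^{(\chi-1)\Lambda-\chi^2\bar\Delta^2}$ is a supermartingale under $\mathcal Q$. By (4) and Markov's inequality,
$$\mathcal Q\Big(\sum\Lambda>\epsilon_0/2\Big)\le e^{1/4-\kappa/2}.$$
The same argument applies with $\mathcal P$ and $\mathcal Q$ exchanged.

**The release.** The last tick is admissible, so $|z_i|\le2B$ at the end. In the coordinates $M^{1/2}(\hat\theta-\theta)$, the two Gaussian laws differ only along $M^{-1/2}a_i$. There they are $\mathcal N(0,1)$ and $\mathcal N(\mu,\varsigma^2)$, with $|\mu|\le2(1+2B)\sqrt{8\tau}$ and $1\le\varsigma^2\le1+16\tau$. Under either law, except with probability $e^{-\Omega(\kappa)}$, this coordinate has magnitude at most $\sqrt\kappa$. The log-density ratio then has magnitude $O(|\mu|\sqrt\kappa+\tau\kappa)\le\epsilon_0/2$. The remaining signs follow the same rule in both processes.

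Hence $\mathcal P$ and $\mathcal Q$ are $(\epsilon_0,e^{-\Omega(\kappa)})$-close. All the error probabilities add up to $O(n^2)e^{-\Omega(\kappa)}\le\delta_0$, which proves (P1) and (P2). ∎

### C.2 Proof of Accuracy Guarantee

Admissibility of the last tick gives $|z_j|\le2B$. The normal equations read $\sum_j(v_j-z_j)a_j=\lambda\theta$. Multiplying by $\theta$ gives $\sum_j(v_j-z_j)z_j=\lambda\|\theta\|^2$, which lies in $[0,n]$. Hence $\|\lambda\theta\|\le\sqrt{\lambda n}\le e^{-L}$, proving (A1). Each $a_j^T\hat\theta-z_j$ is a centered Gaussian of variance at most $8\tau$, so (A3) follows from (1) and a union bound.

For the other two items, consider
$$\mathcal E=\max_\vartheta\Big\{\sum_j\big(2v_ja_j^T\vartheta-(a_j^T\vartheta)^2\big)-\lambda\|\vartheta\|^2\Big\}\ge0,$$
whose maximizer is $\theta$. Evaluating the new objective at the old $\theta$ bounds the change of $\mathcal E$ in one move from below:

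- a tick changes it by at least $0$;
- a drop changes it by at least $z_j^2-2v_jz_j$;
- a shrink changes it by at least $\eta z_j^2-2\eta|z_j|\ge-1$.

Let $h_j$ be the fitted value of $j$ just before it is dropped, or its final fitted value if it is never dropped. The final $\mathcal E$ is at most the sum of $2v_jh_j-h_j^2$ over the records not dropped. Summing the changes and using Claim 8,
$$\sum_j(v_j-h_j)^2\le\sum_jv_j^2+\rho n.\tag{5}$$
Therefore $\|h\|^2\le(1+\sqrt2)^2n\le6n$. An admissible drop has $|h_j|\ge B/2$, so $N\le24n/B^2$. With Claim 8, this proves (A2).

Since $|v_j|\le1$, inequality (5) also holds with $[h_j]$ in place of $h_j$. For $B\le2$ it gives $2\sum_jv_j[h_j]\ge NB^2/4-\rho n$. The signs do not affect the moves, and given the moves, the mean of $s_j$ is within $\frac12\sqrt{8\tau}\le\rho/2$ of $[h_j]/2$. This proves (A4). ∎

### C.3 Proof of Claim 7

Initially all leverages are at most $e^{-L}\le\tau$. A tick or drop has rate at most $n^\kappa$. When one is admissible, all rates are at most $(2n)^\kappa\le2^{\kappa^2}$, so all leverages are at most $2\tau$. Such a move replaces $M$ by a matrix $\succeq M/2$, which leaves all leverages at most $4\tau$.

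It remains to treat a run of shrinks starting from such a state. Write $\sigma(J)=\sum_{j\in J}\sigma_j$. Put $c_n=4\tau$ and $c_l=(1+3\eta/l)c_{l+1}$ for $l<n$. We show by induction on time that
$$\sigma(J)\le l\,c_l\quad\text{for every set }J\text{ of size }l .$$
This suffices, since $c_1\le4\tau e^{3\eta(1+\ln n)}\le8\tau$.

Let $j$ be shrunk, and let primes denote the new leverages. Admissibility gives $\sigma_j\ge(1-\eta)\max_i\sigma_i$. Since $M$ decreases, $\sigma_j'\ge(1-\eta)\sigma_j$ and no other leverage decreases. The total leverage $D-\lambda\,\mathrm{tr}\,M^{-1}$ does not increase. It follows that $\sigma'(J)\le\sigma(J)$ whenever $j\in J$.

Now let $j\notin J$ and $|J|=l$. Applying the last inequality to $J\cup\{j\}$ gives both
$$\sigma'(J)+\sigma_j'\le(l+1)c_{l+1}\qquad\text{and}\qquad\sigma'(J)\le\sigma(J)+\eta\sigma_j\le\frac{l\,\sigma_j}{(1-\eta)^2}.$$
The second implies $\sigma_j'\ge(1-3\eta)\sigma'(J)/l$. Substituting into the first,
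$$\sigma'(J)\le l\,c_{l+1}\frac{l+1}{l+1-3\eta}\le l\,c_l.\qquad∎$$

### C.4 Proof of Claim 8

At all times $\frac12e^{-3L}I\preceq M\preceq2e^{3L}I$, so $\ln\det M$ falls by at most $8DL$ in total. A shrink multiplies $\det M$ by $1-\eta\sigma_j\le e^{-\eta\tau/2}$. Hence there are at most $16\kappa DL/\tau\le\rho n$ shrinks.

Shrinking record $i$ requires $\tau/2\le\sigma_i\le2\phi_i^2e^{5L}$, and so $\phi_i^2\ge e^{-8L}$. This allows at most $8\kappa L+1$ shrinks of $i$. Finally, there are at most $n$ drops and $O(L)$ ticks. ∎

### C.5 Proof of Claim 9

By the Sherman–Morrison formula, a shrink or drop of $j\ne i$ raises $\sigma_i$ by at least $\eta P_{ij}^2$. A tick does not lower $\sigma_i$. A shrink of $i$ lowers it by at most $8\eta\tau$, and this happens at most $9\kappa L$ times. Once $i$ is dropped, all charges vanish.

Since $\sigma_i$ stays in $[0,8\tau]$, the moves on other records are charged at most $\kappa(8\tau+72L\tau)$ in total. The moves on $i$ itself are charged at most $(9\kappa L+1)(8\tau)^2$. ∎

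## D Proof of Theorem 2

Condition (2) has the form $n\ge dL^2H\cdot\mathrm{poly}(k,\kappa)$. Both $L$ and $H$ are at most $\mathrm{poly}(k)\ln(Rn)$, and $\kappa=O(\ln(nH/(\rho\delta)))$. This gives the stated sample size. There are $H$ calls with $O(n)$ moves each, so the running time is polynomial.

Every update multiplies $w_j$ by a factor in $[1/2,3/2]$. Hence, on any dataset and after any history, all features passed to Algorithm 1 have norm at most $2Re^T\le e^L$, and Theorem 1 applies. We will absorb small additive terms using $e^T\ge(Rn)^{k^2}$ and $n\ge D/\rho$.

### D.1 Proof of Privacy Guarantee

Consider Steps 2–6, and fix the indices $\ell_j$. Let the *transcript* $\Pi$ consist of the entire outputs of all $H$ calls.

Fix $i$, and replace every call by its ghost process for record $i$. By (P2) and Fact 1, the new transcript is $(\rho,\delta_1)$-close to the original one. The input of record $j$ to a call depends only on that record, its own earlier outputs, and the earlier public vectors. By induction over the calls, the joint law of the public vectors and of the outputs of all $j\ne i$ in the ghost run does not depend on record $i$.

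The final output is computed from the public vectors. So on two datasets that differ in record $i$, its laws are $(\rho,\delta_1)$-close to a common law, and hence $(2\rho,3\delta_1)$-close to each other. In particular, Steps 2–6 are $(1,\delta)$-DP.

Their output law does not depend on the order of the records. Changing one of the $2n$ chosen records changes the kept multiset by at most one replacement. Fact 2, with $\zeta\le\epsilon/2$, completes the proof. ∎

### D.2 Proof of Accuracy Guarantee

Choose $c$ so that $\xi=c\alpha^{14}\le\gamma/2$. Padding occurs with probability at most $2\xi$, by Markov's inequality. Conditioning the fresh $X$ on $\|X\|\le R$ changes the error by at most $\xi$. At a cost of $3\xi$, we may therefore assume that the $n$ records are i.i.d. from a law satisfying Assumption 1, with $\|X\|\le R$ and $\mathbb E\omega\le\gamma$. Write $r_j=\beta^TX_j$, $p_j=f(r_j)$ and $\omega_j=\omega(X_j)$.

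Given all the $(X_j,\ell_j)$ and the earlier transcript, a label $y_i$ enters a call only through $v_i$. By (P1) and Fact 1, changing one label gives $(\rho,\delta_1)$-close transcripts. The labels are independent given the covariates, so Lemma 6 applies to
$$\tilde p_j=\mathbb E\big[y_j\mid\Pi,(X_i,\ell_i)_{i\le n}\big].$$
Let $\mathcal G$ be the event that all $|\tilde p_j-p_j|\le\rho$ and that the bound in (A3) holds in every call. Then $\Pr[\mathcal G^c]\le4n\delta_1/\rho+H\delta_0\le\rho$.

We use three claims, proved in Appendices D.2.1–D.2.3.

**Claim 10.** *Consider any call Audit$(B)$ made by the algorithm, and let $N$ be its number of drops.*

*(a) Take a cell with prediction $q$ and mass $W=\sum_{j\in\text{cell}}w_j\phi_j\ge e^{-T}$. Let $\pi$ be the distribution on the cell proportional to $w_j\phi_j$, and $\bar r=\mathbb E_\pi r$. On $\mathcal G$,*
$$|\mathbb E_\pi p-q|\le4B,\qquad \mathrm{Cov}_\pi(p,r)\le3B\,\mathbb E_\pi|r-\bar r|+2Re^{-L}/W .$$

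*(b) $\mathbb E\sum_js_j(p_j-q_j)\ge\frac{B^2}{16}\mathbb EN-3\rho n$.*

**Claim 11.** *After Step 3, $\mathbb E\sum_j(p_j-q_j)^2\le14\gamma n$.*

**Claim 12.** *The vector chosen in Step 6 satisfies $\mathbb E\,\#\{j\in S:g_j^T\hat\theta\le0\}=O(n/k)$.*

Call a pair $(x,\ell)$ *bad* if
$$|p(x)-\ell/k|\ge2/k\qquad\text{and}\qquad(p(x)-\ell/k)(\hat\beta^Tx-\hat b_\ell)\le0 .$$
If $(X_j,\ell_j)$ is bad, then either $|p_j-q_j|>1/k$, or $j\in S$ and $g_j^T\hat\theta\le0$. By Claims 11 and 12, the expected fraction of bad sample pairs is $O(1/k)$.

As $\hat\theta$ varies, the bad sets are preimages of homogeneous halfspaces of $\mathbb R^{d+k}$ under a fixed map, intersected with a fixed set. They have VC dimension at most $d+k$. Since $n\ge k^2(d+k)$, Fact 3 shows that a fresh pair is bad with probability $O(1/k)$.

For each $x$, the number $p(x)$ is within $1/k$ of $\frac1k\#\{\ell:p(x)>\ell/k\}$, and at most four indices $\ell$ have $|p(x)-\ell/k|<2/k$. Therefore
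$$|\hat f(\hat\beta^Tx)-p(x)|\le\frac5k+\frac1k\#\{\ell:(x,\ell)\text{ is bad}\}.$$
The expected error is $O(1/k)+3\xi$, which is at most $\alpha$ for large $C_1$. ∎

#### D.2.1 Proof of Claim 10

By (A1), for every vector $\vartheta$,
$$\Big|\sum_j\phi_j(y_j-q_j)\,\vartheta^Tu_j\Big|\le2B\sum_j\phi_j|\vartheta^Tu_j|+e^{-L}\|\vartheta\| .$$
Everything here except the labels is determined by $\Pi$ and the $(X_j,\ell_j)$. The label vectors that satisfy all these inequalities form a convex set. So the inequalities also hold with $\tilde p_j$ in place of $y_j$.

On $\mathcal G$, they hold with $p_j$ in place of $y_j$ and $3B$ in place of $2B$, because $\rho\le B$. To obtain (a), take $\vartheta$ supported on the block of the cell, equal there to $(0,1)$ and then to $(\beta,-\bar r)$, and divide by $W$.

Each $s_j$ is part of $\Pi$, so $\mathbb E\,s_j(y_j-p_j)=\mathbb E\,s_j(\tilde p_j-p_j)\le2\rho$. With (A4), this gives (b). ∎

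#### D.2.2 Proof of Claim 11

Consider one round of Step 3, where all $w_j=1$, and let $\mathrm{err}=\frac1n\sum_j(p_j-q_j)^2$. Work on $\mathcal G$, and take a cell with $W\ge1$. There are two cases.

- If $\mathbb E_\pi|r-\bar r|\ge\gamma/R$, then Lemma 5(1) and Claim 10(a) give $\mathrm{Var}_\pi(p)\le6\gamma+4R^2e^{-L}/\gamma\le7\gamma$.
- Otherwise, all but a $\gamma$ fraction of the mass has $|r_j-\bar r|\le1/R$, and there $|p_j-f(\bar r)|\le\omega_j$. So $\mathrm{Var}_\pi(p)\le\gamma+\mathbb E_\pi\omega$.

Adding the squared bias, which is at most $16\gamma^2$, gives $\mathbb E_\pi(p-q)^2\le8\gamma+\mathbb E_\pi\omega$. Every record with $\phi_j=1$ lies in a cell with $W\ge1$. By (A2), on $\mathcal G$,
$$n\cdot\mathrm{err}\le8\gamma n+\sum_j\omega_j+\rho n+N .$$
Taking expectations and allowing for $\mathcal G^c$ yields $\mathbb EN/n\ge\mathbb E\,\mathrm{err}-11\gamma$.

Projection onto $[0,1]$ does not increase the distance to $p_j$. By Claim 10(b) and $3\rho=\gamma^3/16$, the next error satisfies
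$$\mathbb E\,\mathrm{err}'\le\mathbb E\,\mathrm{err}-\frac2{mn}\mathbb E\sum_js_j(p_j-q_j)+\frac1{m^2}\le\mathbb E\,\mathrm{err}-\frac{\gamma^2}{8m}\big(\mathbb E\,\mathrm{err}-13\gamma\big).$$
After $m^2$ rounds, $\mathbb E\,\mathrm{err}\le13\gamma+e^{-\gamma^2m/8}\le14\gamma$. ∎

#### D.2.3 Proof of Claim 12

By monotonicity, there are $b_\ell\in[-2R,2R]$ such that, within $[-2R,2R]$, we have $f\le\ell/k$ strictly to the left of $b_\ell$ and $f\ge\ell/k$ strictly to the right. Define
$$\theta^\star=(\beta,b_1,\dots,b_k),\qquad \mu_j=g_j^T\theta^\star,\qquad V=\sum_{j\in S}w_j|\mu_j| .$$
For $j\in S$ we have $\mu_j=\mathrm{sgn}(q_j-t_j)(r_j-b_{\ell_j})$, so $|\mu_j|\le3R$. We work on $\mathcal G$ until the last paragraph.

**The audit removes the negative terms.** Consider Step 5(a) and a cell $(q,\ell)$ with $q\ge\ell/k+1/k$. If $W<e^{-T}$, the cell contributes at most $3Re^{-T}$ to $\sum_jw_j\phi_j(\mu_j)_-$. Otherwise Claim 10(a) gives $\mathbb E_\pi(p-\ell/k)_+\ge1/(2k)$. Lemma 5(2), together with $\mathbb E_\pi|r-\bar r|\le2\mathbb E_\pi|r-b_\ell|$, then gives
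$$\frac1{2k}\,\mathbb E_\pi\mu_-\le\mathrm{Cov}_\pi(p,r)\le\frac6{k^3}\,\mathbb E_\pi|\mu|+\frac{2Re^{-L}}W .$$
Cells with $q\le\ell/k-1/k$ are symmetric. Multiplying by $2kW$ and summing over the at most $n$ non-empty cells,
$$\sum_{j\in S}w_j\phi_j(\mu_j)_-\le\frac{12V}{k^2}+1.\tag{6}$$

**The weights grow slowly.** Let $z_j$ be the final fitted values of Step 5(b). By (A1) and (A3), we have $|1-z_j|\le3k$, $|\hat z_j-z_j|\le\rho$, and
$$\sum_jw_j\psi_j(1-z_j)\mu_j\le e^{-L}\|\theta^\star\|\le1 .$$
Using $|\mu|=\mu+2\mu_-$, $\psi_j\le\phi_j$ and (6), one round changes $V$ by
$$\frac1{6k}\sum_{j\in S}w_j\psi_j(1-\hat z_j)|\mu_j|\le\rho V+1+\sum_{j\in S}w_j\phi_j(\mu_j)_-\le\frac{13V}{k^2}+2 .$$
So at the end, $V\le e^{13T/k^2}(3Rn+2T)\le4Rn\,e^{13T/k^2}$. Every $j\in S$ with $|\mu_j|\ge1/R$ therefore ends with $\ln w_j\le15T/k^2$.

Let $F$ be the number of other records in $S$. Each of them ends with $\ln w_j\le T$. Hence the final weights satisfy
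$$\sum_{j\in S}\ln w_j\le T\,(15n/k^2+F).\tag{7}$$
For a record counted by $F$, both $p_j$ and $t_j$ lie in $[f(r_j-1/R),f(r_j+1/R)]$. Thus $|p_j-q_j|+\omega_j\ge|q_j-t_j|\ge1/k$. Claim 11 gives $\mathbb EF\le kn(\sqrt{14\gamma}+\gamma)=O(n/k^6)$.

**Violated constraints force growth.** In a given round, let $U=\{j\in S:\psi_j=1\}$, and let $K$ count the $j\in U$ with $g_j^T\hat\theta\le0$. Each such $j$ has $z_j\le\rho$, so $\sum_U(1-z_j)^2\ge K/4$.

A record with $\psi_j=0$ or $j\notin S$ has $z_j=0$ and keeps its weight. By (A2), at most $2\rho n$ records have $0<\psi_j<1$. Each of those has $(1-z_j)z_j\le1/4$, and its log-weight falls by at most $1$. The last inequality of (A1) therefore gives
$$\sum_U(1-z_j)=\sum_U(1-z_j)^2+\sum_U(1-z_j)z_j\ge\sum_U(1-z_j)^2-\frac{\rho n}2 .$$
On $[-1/2,1/2]$, the function $\ln(1+x)$ is $2$-Lipschitz and at least $x-x^2$. So in this round $\sum_S\ln w_j$ grows by at least
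$$\frac1{6k}\sum_U(1-z_j)-\frac1{36k^2}\sum_U(1-z_j)^2-3\rho n\ \ge\ \frac1{12k}\sum_U(1-z_j)^2-4\rho n\ \ge\ \frac K{48k}-4\rho n .$$
Comparing with (7), the average of $K$ over the $T$ rounds is at most $48k(15n/k^2+F+4\rho n)$.

**Conclusion.** The event $\mathcal G^c$ adds at most $\rho n$ in expectation, so $\mathbb EK=O(n/k)$ for a uniformly random round. It remains to count $S\setminus U$. By (A2), its size is at most $2\rho n+24n/k^2+N$, where $N$ is the number of drops in Step 5(a). Claims 10(b) and 11 give
$$\mathbb EN\le16k^6\big(\sqrt{14\gamma}+3\rho\big)n=O(n/k).\qquad∎$$

## E Proof of Proposition 4

Let $X$ be uniform on $\{\mathbf e_1,\dots,\mathbf e_d\}$, let $f=\mathbf 1_{(0,\infty)}$, and draw $\beta$ uniformly from $\{\pm1/\sqrt d\}^d$. Assumption 2 holds with $R=3\sqrt d$ and $\xi=0$.

Flipping the sign of $\beta_i$ changes $n/d$ of the $n$ records in expectation. Each changed record moves the output law by at most $e^\epsilon-1+\delta\le2\epsilon+\delta$ in total variation. The prediction at $\mathbf e_i$, which we may take to lie in $[0,1]$, therefore has expected error at least $\frac12\big(1-(2\epsilon+\delta)n/d\big)$. Averaging over $i$, error $1/4$ requires $n\ge d/(4\epsilon+2\delta)$. ∎
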